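# The Critical Number of Machines for Distributed Robust Kernel Regression with Gaussian AR(1) Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer robust kernel regression on $m$ mixing samples has been analysed for up to $m^{(2r+s-2)/(4r+2s)}$ machines, where $r$ and $s$ are the source and capacity exponents. Simulations with Gaussian AR(1) inputs have been read as showing that this limit is sharp and that the autoregressive coefficient $a$ affects only constants. We determine the worst-case limit over kernels and outputs for these inputs. We assume $1/2\le r\le1$, $0<s<1$, $0<a<1$, consecutive blocks, bounded outputs that may depend on the current and the next input, and a robustification parameter at least as large as the earlier analysis prescribes. In every finite dimension, the rate $m^{-r/(2r+s)}$ is kept with $m^\beta$ machines for $\beta<\beta^*$ and lost for $\beta>\beta^*$, where
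$$\beta^*=\min\Big\{1-\frac1{2r+s},\ \frac12-\frac{1-s}{2r+s}\cdot\frac{a^2}{1+a^2}\Big\}.$$
We also find the exponent in infinite dimension and, up to logarithms, the best-tuned worst-case error for every number of machines. The upper bound rests on Gaussian hypercontractivity. The lower bound uses one fixed kernel and one fixed process with i.i.d. symmetric noise.

## 1. Introduction

Robust regression replaces the squared residual $z^2$ by $h^2G(z^2/h^2)$, where $G$ is a windowing function and $h>0$ is a robustification parameter. Following [1], we take $G$ differentiable on $[0,\infty)$ with
$$G'(0)=1,\qquad 0\le G'(z)\le C_G,\qquad |G'(z)-1|\le c_pz^p \tag{1}$$
for some $p>0$. After normalization this covers the Fair, Cauchy, correntropy and Huber losses, as well as least squares.

In distributed learning, $m$ observations are split among $k$ machines and the local estimators are averaged [2,3]. For independent samples the minimax rate is $m^{-r/(2r+s)}$ [4], and averaged kernel ridge regression attains it with $k=m^\beta$ whenever $\beta<1-1/(2r+s)$ [5]. Limits on $k$ for particular kernels are studied in [6], and recent sufficient conditions for robust gradient descent are given in [7]. All of these results assume independence.

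For dependent samples on one machine, the independent-data rate often survives [8,9]. For several machines, Sun and Lin [10] gave sufficient conditions under strong mixing. The article [1] treats robust losses under the conditions
$$2r+s>2,\qquad k<m^{\frac{2r+s-2}{4r+2s}}. \tag{2}$$
It tests its theory on Gaussian AR(1) inputs with coefficients $0.3$, $0.6$ and $0.9$. It concludes that (2) is the actual limit and that the coefficient changes only a multiplicative constant.

The model of [1] requires only $E[\varepsilon_t\mid x_t]=0$, so the noise may be correlated with the next input. Such *feedback* biases least squares [11], and averaging over many short series does not remove a bias of this kind [12]. The closest work on its size is by Mikusheva and Sølvsten [13]. With $N$ linear regressors and $n$ observations, they find a bias of order $N/n$ times the autocorrelation. There too the autocorrelation is a constant factor.

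This paper finds how far (2) can be improved for Gaussian AR(1) inputs with one-step feedback and bounded outputs. For large $h$ and in the worst case over kernels, feedback contributes an error $n^{-1}\lambda^{-\gamma}$ up to logarithms. Here $n=m/k$, the regularization parameter satisfies $n\lambda\gtrsim\log^2m$, and in finite dimension
$$\gamma=\frac s2+(1-s)\frac{a^2}{1+a^2}.$$
The fraction $a^2/(1+a^2)$ is the reciprocal of Nelson's hypercontractive exponent. It follows that (2) is never sharp for these inputs. Moreover, throughout the range $2r+s>2$ of [1], the true critical exponent decreases strictly with $a$, although all the processes mix geometrically. We know of no earlier result in which this exponent depends on the autocorrelation.

## 2. Main Results

### 2.1. Preliminaries and Problem Setup

Fix $a\in(0,1)$ and $d\in\mathbb N\cup\{\infty\}$. Let $X=\mathbb R^d$, with the product topology if $d=\infty$, and let $P_X$ be the standard Gaussian measure. Write $\|\cdot\|_\rho$ for the norm of $L^2(P_X)$.

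**Definition 1.** An *autoregressive sample* is a stationary sequence
$$x_{t+1}=ax_t+\sqrt{1-a^2}\,\eta_{t+1},\qquad y_t=F(x_t,x_{t+1},v_t),\qquad t\in\mathbb Z.$$
The $\eta_t\sim P_X$ and $v_t\sim\mathrm{Unif}[0,1]$ are all independent, and $F$ is measurable with $|F|\le M$. The sample has *no feedback* if $F$ does not depend on its second argument.

Put $f^*(x)=E[y_t\mid x_t=x]$, $\varepsilon_t=y_t-f^*(x_t)$ and $\mathcal F_t=\sigma(x_l,v_{l-1}:l\le t)$. Then $|\varepsilon_t|\le2M$ and $E[\varepsilon_t\mid\mathcal F_t]=0$.

**Remark 1.** By Lemma 3(i) below, $(x_t,y_t)$ is strongly mixing with $\alpha_\ell\le a^{\ell-1}$. It therefore satisfies the mixing hypothesis of [1, Corollary 1].

Let $K$ be a continuous positive semi-definite kernel with $K(x,x)\le1$. Its reproducing kernel Hilbert space is $H_K$, and $K_x=K(x,\cdot)$.

**Definition 2.** Let $m=kn\ge3$, and split $D=\{(x_t,y_t)\}_{t=1}^m$ into consecutive blocks $D_1,\dots,D_k$ of length $n$. For $0<\lambda\le1$ and $h>0$, let $f_{D_\ell,\lambda}$ be any measurable choice of minimizer over $H_K$ of
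$$\frac{h^2}{2n}\sum_{(x,y)\in D_\ell}G\Big(\frac{(f(x)-y)^2}{h^2}\Big)+\frac\lambda2\|f\|_K^2 .$$
The distributed estimator is $\bar f_{D,\lambda}=k^{-1}\sum_\ell f_{D_\ell,\lambda}$. A deterministic pair $(\lambda,h)$ is *admissible* if $h^{2p}\ge\lambda^{-(p+1+r)}$, with $r$ as in Assumption 2 below.

For $\lambda=m^{-1/(2r+s)}$, this threshold on $h$ is the one in [1, Remark 2]. For least squares it imposes no restriction, since the estimator does not depend on $h$.

### 2.2. Learning Rates

Let $L_Kf=\int f(x)K_x\,dP_X(x)$. Throughout, $0<s<1$, $1/2\le r\le1$ and $C_0,M>0$ are fixed.

**Assumption 1.** $\mathcal N(\lambda):=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)\le C_0\lambda^{-s}$ for all $\lambda>0$.

**Assumption 2.** $f^*=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le1$.

A *problem* is a pair $(K,F)$ satisfying both assumptions. For $0<b<1$ define
$$\nu(b)=\frac{b^2}{1+b^2},\qquad \gamma(b)=(1-s)\nu(b)+\begin{cases}s/2,&d<\infty,\\ s,&d=\infty,\end{cases}$$
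and set
$$\gamma=\gamma(a),\qquad \kappa=\max\{1,r+\gamma\},\qquad \beta^*=1-\frac{\kappa}{2r+s},\qquad \Lambda=\log m .$$
The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $a,d,r,s,C_0,M,G$.

**Theorem 1.** *For every problem, every $h>0$ and every $\lambda\le1$ with $n\lambda\ge C\Lambda^2$,*
$$E\|\bar f_{D,\lambda}-f^*\|_\rho\lesssim\lambda^r+\frac{\lambda^{-s/2}}{\sqrt m}+\Lambda^c\,\frac{\lambda^{-\gamma}}n+h^{-2p}\lambda^{-p-1}. \tag{3}$$
*If there is no feedback, the third term can be omitted.*

**Corollary 1.** *Let $\lambda=m^{-1/(2r+s)}$, let $(\lambda,h)$ be admissible, and let $k\le m^{\beta^*}\Lambda^{-c}$ for a sufficiently large constant $c$. Then every problem satisfies*
$$E\|\bar f_{D,\lambda}-f^*\|_\rho\lesssim m^{-\frac r{2r+s}}.$$
*If there is no feedback, $\beta^*$ can be replaced by $1-1/(2r+s)$.*

**Remark 2.** Since $\nu(a)<1/2$, we always have $\beta^*>(2r+s-1)/(4r+2s)$. For these samples, Corollary 1 therefore improves (2) by more than a factor $m^{1/(4r+2s)}$ for large $m$. It also removes the condition $2r+s>2$.

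The next theorem shows that the first three terms of (3) all occur in a single example.

**Theorem 2.** *There is one problem, not depending on $m,k,\lambda,h$ or $G$, with the following properties.*

1. *The $\varepsilon_t$ are i.i.d. and uniform on $\{\pm M/2\}$, and $\varepsilon_t$ is independent of $\mathcal F_t$.*
2. *For all $m=kn\ge3$ and all admissible $(\lambda,h)$, with $\lambda_n=\max\{\lambda,1/n\}$,*
$$E\|\bar f_{D,\lambda}-f^*\|_\rho\gtrsim\Lambda^{-c}\Big(\lambda_n^r+\frac{\lambda_n^{-s/2}}{\sqrt m}+\frac{\lambda_n^{-\gamma}}n\Big). \tag{4}$$

*There is also a problem with no feedback for which (4) holds without its last term.*

**Corollary 2.** *Let $\mathcal R(m,k)$ be the infimum over admissible $(\lambda,h)$ of the supremum over problems of $E\|\bar f_{D,\lambda}-f^*\|_\rho$. For all $m=kn\ge3$,*
$$\Lambda^{-c}\lesssim\frac{\mathcal R(m,k)}{m^{-r/(2r+s)}+(k/m)^{r/\kappa}}\lesssim\Lambda^c. \tag{5}$$
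*If $k\ge m^\beta$ with $\beta>\beta^*$, then on the problem of Theorem 2 every admissible tuning has error $\gtrsim\Lambda^{-c}m^{r(\beta-\beta^*)/\kappa}\,m^{-r/(2r+s)}$. Over problems with no feedback, (5) holds with $\kappa$ replaced by $1$.*

**Remark 3.** If $2r+s\ge2$, then $\kappa=r+\gamma$ for every $a$, so
$$\beta^*=\frac12-\frac{(1-s)\nu(a)}{2r+s}\quad(d<\infty),\qquad \beta^*=\frac{r-(1-s)\nu(a)}{2r+s}\quad(d=\infty).$$
For instance, with $d<\infty$ and $k=\sqrt m$, the rate in (5) is $m^{-r/(2r+s+2(1-s)\nu(a))}$. For general $r$ and $s$, feedback lowers the critical exponent exactly when $r+\gamma(a)>1$.

## 3. Proofs

We first reduce the robust estimator to least squares. We then expand the local bias with a remainder small enough to serve both theorems. Write $[n]=\{1,\dots,n\}$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Quantities without a block index refer to $D_1$.

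### 3.1. Expression of the Local Estimator

Define
$$L_{K,D_1}=\frac1n\sum_{t\in[n]}K_{x_t}\otimes K_{x_t},\qquad g_{D_1,\lambda}=(L_{K,D_1}+\lambda I)^{-1}\frac1n\sum_{t\in[n]}y_tK_{x_t}.$$
Let $\bar g$ be the average of the least-squares estimators $g_{D_\ell,\lambda}$. The following is a variant of the robust-error estimate in [1, Section 3.1].

**Lemma 1.** *We have $\|f_{D_\ell,\lambda}\|_K\le\sqrt{C_G}M\lambda^{-1/2}$ and $\|f_{D_\ell,\lambda}-g_{D_\ell,\lambda}\|_K\lesssim h^{-2p}\lambda^{-p-1}$. For admissible pairs the latter bound is $\lesssim\lambda^r$.*

**Proof.** Let $f=f_{D_1,\lambda}$ and $\Delta_t=f(x_t)-y_t$. Comparing the objective at $f$ and at $0$ gives the first bound, and hence $|\Delta_t|\lesssim\lambda^{-1/2}$. The first-order condition is
$$\frac1n\sum_tG'(\Delta_t^2/h^2)\Delta_tK_{x_t}+\lambda f=0. \tag{6}$$
Thus $f_0=f-g_{D_1,\lambda}$ satisfies $(L_{K,D_1}+\lambda I)f_0=n^{-1}\sum_tE_tK_{x_t}$, where $E_t=(1-G'(\Delta_t^2/h^2))\Delta_t$. Taking the inner product with $f_0$ gives
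$$\lambda\|f_0\|_K^2=\frac1n\sum_t\big(E_tf_0(x_t)-f_0(x_t)^2\big)\le\frac14\max_tE_t^2 .$$
By (1), $|E_t|\lesssim h^{-2p}\lambda^{-p-1/2}$. □

### 3.2. Error Decomposition

Let $\psi$ be a measurable map from $X$ to a separable Hilbert space, and let $0<\mu\le1$. Write $\psi_t=\psi(x_t)$, and suppose
$$\sup_x\|\psi(x)\|^2\le\mu^{-1},\qquad E\|\psi_0\|^2\le C_0\mu^{-s},\qquad \Sigma:=E[\psi_0\otimes\psi_0]\preceq I. \tag{7}$$
Put $w=\lceil15\Lambda/\log(1/a)\rceil$, so that $a^w\le m^{-15}$. Choose $C_*$, depending only on $a$, with $C_*\Lambda\ge4w+4$ and $C_*^2\Lambda\ge510w$. Through the end of Section 3.3 we assume (7) and
$$\delta:=\frac{C_*\Lambda}{\sqrt{n\mu}}\le\frac18 . \tag{8}$$
With $\tau=2/(n\mu)$, it follows that
$$w<n,\qquad \mu^{-1}\le m,\qquad \delta^{-2}\le m,\qquad \tau(2w+2)^2\le\delta^2/2. \tag{9}$$

For $W\subset[n]$ with $|W|\le2w+2$, define
$$\hat\Sigma^W=\frac1n\sum_{t\in[n]\setminus W}\psi_t\otimes\psi_t,\qquad R^W=\begin{cases}(I-\Sigma+\hat\Sigma^W)^{-1},&\|\hat\Sigma^W-\Sigma\|\le2\delta,\\ I,&\text{otherwise.}\end{cases}$$
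We omit the superscript when $W=\emptyset$. The operator $R^W$ depends only on the inputs outside $W$, and it always satisfies $\|R^W-I\|\le4\delta\le1/2$. On the event $\Omega=\{\|\hat\Sigma-\Sigma\|\le\delta\}$, the first case applies to every such $W$, by (9).

Finally, put
$$\xi=\frac1n\sum_{t\in[n]}\varepsilon_t\psi_t,\qquad \Xi=\frac1k\sum_{\ell=1}^kR_\ell\xi_\ell,\qquad \bar\Omega=\bigcap_{\ell=1}^k\Omega_\ell,$$
where the index $\ell$ denotes the same object computed from $D_\ell$.

**Lemma 2.** *For any problem, $\psi(x)=(L_K+\lambda I)^{-1/2}K_x$ satisfies (7) with $\mu=\lambda$. On $\bar\Omega$ we have $\|\bar g-f^*\|_\rho\le\|\Xi\|+2\lambda^r$.*

**Proof.** The conditions (7) follow from $K(x,x)\le1$, $E\|\psi_0\|^2=\mathcal N(\lambda)$ and $\Sigma=L_K(L_K+\lambda I)^{-1}$. Let $T=(L_K+\lambda I)^{1/2}$. Then $I-\Sigma+\hat\Sigma=T^{-1}(L_{K,D_1}+\lambda I)T^{-1}$, so on $\Omega$
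$$T(g_{D_1,\lambda}-f^*)=R(\xi-\lambda T^{-1}f^*).$$
Assumption 2 gives $\|\lambda T^{-1}f^*\|_K\le\lambda\sup_{z>0}z^{r-1/2}(z+\lambda)^{-1/2}\le\lambda^r$. Average over the blocks and use $\|f\|_\rho\le\|Tf\|_K$. □

### 3.3. Estimates in Distributed Learning

We use two known results. Call $X$-valued vectors $\zeta,\zeta'$ *$b$-correlated* if their pairs of coordinates are i.i.d. standard bivariate normal with correlation $b\in(0,1)$.

**Lemma 3** (Gebelein [14]; Nelson [15]). *Let $\zeta,\zeta'$ be $b$-correlated, and let $Y$ be a square-integrable function of $\zeta'$.*

*(i) If $Y$ is Hilbert-valued, then $\|E[Y\mid\zeta]-EY\|_2\le b\|Y-EY\|_2$.*

*(ii) If $Y$ is real, then $\|E[Y\mid\zeta]\|_q\le\|Y\|_2$ for $1\le q\le1+b^{-2}=1/\nu(b)$.*

Part (i) follows coordinatewise from the scalar case. Both parts pass to $d=\infty$ by martingale convergence.

**Lemma 4** (Tropp [16, Theorem 7.7.1]). *Let $Z_t$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_t\|\le b$. Let $V=\sum EZ_t^2$ and $v\ge\|V\|$. For $z\ge\sqrt v+b/3$,*
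$$P\Big(\Big\|\sum Z_t\Big\|>z\Big)\le8\Big(1+\frac{\operatorname{Tr}V}v\Big)\exp\Big(-\frac{z^2/2}{v+bz/3}\Big).$$

To obtain this form from the matrix statement, apply it to both signs with the top eigenvalue of the variance raised to $v$. Then pass to the limit along finite-dimensional compressions.

**Lemma 5.** $P(\Omega^c)\lesssim m^{-10}$.

**Proof.** Split $[n]$ into residue classes modulo $w$. Consider one class, of size $n'\ge n/(2w)$. Along it, each input coordinate has covariance matrix $(a^{w|i-j|})_{i,j}\succeq\frac{1-a^w}{1+a^w}I\succeq(1-b^2)I$, where $b^2=2a^w$. We may therefore realize these inputs as
$$x_t=b\zeta_t+\sqrt{1-b^2}\,\zeta_t',$$
where each $\zeta_t$ has law $P_X$, and the $\zeta'_t\sim P_X$ are i.i.d. and independent of $\zeta=(\zeta_t)$.

Put $\Sigma_t=E[\psi_t\otimes\psi_t\mid\zeta]$. Lemma 3(i) in Hilbert–Schmidt norm and (9) give
$$P(\|\Sigma_t-\Sigma\|>\delta/2)\le4b^2\mu^{-2}\delta^{-2}\le8m^{-12}.$$
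Condition on a value of $\zeta$ for which none of these events occurs. The operators $Z_t=\psi_t\otimes\psi_t-\Sigma_t$ are independent and centered, with $\|Z_t\|\le1/\mu$ and $E[Z_t^2\mid\zeta]\preceq\Sigma_t/\mu$.

Apply Lemma 4 with $v=2n'/\mu$ and $z=n'\delta/2$. We have $\operatorname{Tr}V/v\le m$, and the fraction in the exponent is at least $n'\mu\delta^2/17\ge15\Lambda$. This also implies the required lower bound on $z$. So the class average of $\psi_t\otimes\psi_t$ is within $\delta$ of $\Sigma$, except with conditional probability at most $16m^{-14}$. A union bound finishes the proof. □

The next lemma produces the exponent $\gamma$.

**Lemma 6.** *Let $a'\in\{a,a^2\}$. Suppose $x_i$ is measurable with respect to a $\sigma$-field $\mathcal G$. Suppose the law of $x_j$ given $\mathcal G$ is $N(b\zeta,(1-b^2)I)$, where $\zeta\sim P_X$ is $\mathcal G$-measurable, $b>0$, and*
$$1-b^2\ge(1-a'^2)(1-1/m).$$
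*Then for every $\mathcal G$-measurable real variable $Y$ and $\mathcal G$-measurable operator $T$ with $\|T\|\le1$,*
$$E|Y\langle\psi_i,T\psi_j\rangle|\le\Gamma(a')\|Y\|_2,\qquad\text{where }\ \Gamma(a'):=C\Lambda^c\mu^{-\gamma(a')}\ge1 .$$

**Proof.** Put $\nu'=\nu(b)+(1-a^2)/(12\Lambda)$. The hypothesis gives $1/2-\nu(b)\ge(1-a^2)/6$ and $b^2\le a'^2+1/m$. Hence $\nu'<1/2$ and $\nu'\le\nu(a')+2/\Lambda$.

We first find a $\mathcal G$-measurable $\chi$ such that $E[|\langle v,\psi_j\rangle|\mid\mathcal G]\le\|v\|\chi$ for all $\mathcal G$-measurable $v$.

If $d=\infty$, take $\chi=E[\|\psi_j\|\mid\mathcal G]$. Lemma 3(ii) gives $\|\chi\|_{1/\nu'}\le\sqrt{C_0}\,\mu^{-s/2}$.

If $d<\infty$, let $\chi$ be the $L^2(P_X)$ norm of the conditional density of $x_j$ with respect to $P_X$. The required inequality follows from Cauchy–Schwarz and $\Sigma\preceq I$. Gaussian integration gives $\chi^2=(1-b^4)^{-d/2}e^{\nu(b)|\zeta|^2}$, and so
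$$\|\chi\|_{1/\nu'}=(1-b^4)^{-d/4}\big(1-\nu(b)/\nu'\big)^{-d\nu'/2}\lesssim\Lambda^{d/4}.$$

Now let $1/q=1/2-\nu'$. Interpolating the first two bounds in (7) gives $\|\psi_i\|_q\lesssim\mu^{-s/2-(1-s)\nu'}$. By Hölder's inequality,
$$E|Y\langle\psi_i,T\psi_j\rangle|\le\|Y\|_2\,\|\psi_i\|_q\,\|\chi\|_{1/\nu'}.$$
Since $\mu^{-2/\Lambda}\le e^2$, the claim follows. □

Lemma 6 cannot be applied to $R$, which depends on $x_j$. We will delete a window of observations around $j$, in the spirit of the leave-one-out method [17]. The cost of deletion turns out to be a small multiple of the very quantity being estimated.

Fix a vector $u$ with $\|u\|\le1$, and write
$$A_i^W=\langle u,R^W\psi_i\rangle,\quad B_{ij}^W=\langle\psi_i,R^W\psi_j\rangle,\quad A_i^0=\langle u,\psi_i\rangle,\quad B_{ij}^0=\langle\psi_i,\psi_j\rangle .$$
Then $|B^W_{ij}|/n\le\tau$. On $\Omega$, the resolvent identity gives
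$$A_i^W=A_i+\frac1n\sum_{l\in W}A_lB_{li}^W,\qquad B_{ij}^W=B_{ij}+\frac1n\sum_{l\in W}B_{il}B_{lj}^W. \tag{10}$$
For $U\subset[n]$, let
$$S(U)=\sum_{l,l'\in U,\ l\ne l'}|A_lB_{ll'}|.$$
This sum has no diagonal terms, which matters because Lemma 6 does not control them.

**Lemma 7.** *Let $W\subset U\subset[n]$ with $|U|\le2w+2$, and let $i,j\in U$ be distinct. On $\Omega$,*
$$|A_iB^W_{ij}-A_iB_{ij}|\le4\tau S(U),\qquad |A_i^WB^W_{ij}-A_iB_{ij}|\le7\tau S(U).$$

**Proof.** Put $\sigma_i=\sum_{l\in U\setminus\{i\}}|B_{il}|$, so that $S(U)=\sum_{i\in U}|A_i|\sigma_i$. Separating the term $l=i$ in (10) gives
$$|B^W_{ij}-B_{ij}|\le\tau|B^W_{ij}|+\tau\sigma_i.$$
Since $|B_{ij}|\le\sigma_i$ and $\tau\le1/2$, we obtain $|B_{ij}^W|\le3\sigma_i$ and $|B^W_{ij}-B_{ij}|\le4\tau\sigma_i$. These hold for all distinct $i,j\in U$, and they prove the first claim.

Next, (10) gives
$$|A_i^W-A_i|\,|B^W_{ij}|\le\frac1n\sum_{l\in W}|A_l|\,|B^W_{li}|\,|B^W_{ij}|.$$
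For $l\ne i$, use $|B^W_{li}|\le3\sigma_l$ and $|B^W_{ij}|/n\le\tau$. For $l=i$, use $|B^W_{ii}|/n\le\tau$ and $|B^W_{ij}|\le3\sigma_i$. The right side is thus at most $3\tau S(U)$. □

For an integer $o\ne0$, let $\sum^{(o)}$ denote summation over the pairs $i,j\in[n]$ with $j-i=o$. Define the finite quantity
$$Q=\max_{o\ne0}\frac1n\sum\nolimits^{(o)}E\big[|A_iB_{ij}|\mathbf 1_\Omega\big].$$
For any fixed $U_0\subset\mathbb Z$ with $|U_0|\le2w+2$, summing over pairs in $U_0$ and using (9) gives
$$\frac\tau n\sum_{i\in\mathbb Z}E\big[S((i+U_0)\cap[n])\mathbf 1_\Omega\big]\le\tau|U_0|^2Q\le\frac{\delta^2Q}2. \tag{11}$$

**Lemma 8.** *We have $Q\lesssim\Gamma(a)$. Moreover, for every $o\neq0$,*
$$\frac1n\sum\nolimits^{(o)}E\big[|A_iB_{ij}-A_i^0B^0_{ij}|\mathbf 1_\Omega\big]\lesssim\delta\,\Gamma(a). \tag{12}$$

**Proof.** For $j=i+o$, put
$$W=\{l\in[n]:|l-j|\le w,\ l\ne i\},\qquad \mathcal G=\sigma(x_l:\ l=i\text{ or }|l-j|>w).$$
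Then $R^W$, $A_i^W$ and $A^0_i$ are $\mathcal G$-measurable. The nearest conditioned indices on the two sides of $j$ lie at distances $w+1$ and some $o'\ge1$. By the Markov property, the conditional variance of each coordinate of $x_j$ is
$$\frac{(1-a^{2o'})(1-a^{2w+2})}{1-a^{2o'+2w+2}}\ge(1-a^2)(1-1/m).$$
So Lemma 6 applies with $a'=a$. Since $\|A_i^0\|_2\le1$, it gives $E|A_i^0B_{ij}^0|\le\Gamma(a)$ and
$$E|A_i^WB_{ij}^W-A_i^0B_{ij}^0|\le2\Gamma(a)\|A_i^W-A_i^0\|_2+4\delta\Gamma(a). \tag{13}$$

On $\Omega$ we have $\|\hat\Sigma\|\le2$, so
$$\frac1n\sum_i|A_i-A_i^0|^2\le32\delta^2,\qquad \frac1n\sum_iA_i^2\le8 .$$
By (10), $|A_i^W-A_i|\le\tau\sum_{l\in W}|A_l|$ on $\Omega$. Each window has at most $2w+1$ elements, each $l$ lies in at most $2w+1$ windows, and $\tau(2w+1)\le\delta$. Hence $n^{-1}\sum^{(o)}|A_i^W-A_i^0|^2\lesssim\delta^2$ on $\Omega$.

Off $\Omega$, each summand is at most $16\delta^2m$. Lemma 5 and Cauchy–Schwarz therefore give $n^{-1}\sum^{(o)}\|A_i^W-A_i^0\|_2\lesssim\delta$.

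Now combine (13), Lemma 7 with $U=W\cup\{i\}$, and (11). The left side of (12) is at most $C\delta\Gamma(a)+4\delta^2Q$. Consequently $Q\le C\Gamma(a)+Q/16$, and both claims follow. □

**Proposition 1.** *For $\|u\|\le1$, let $\theta(u)=E[\varepsilon_0\langle\psi_0,\psi_1\rangle\langle\psi_1,u\rangle]$. Then $|\theta(u)|\le2M\Gamma(a)$ and*
$$\Big|E\langle u,\Xi\rangle+\frac{n-1}{n^2}\theta(u)\Big|\lesssim\frac\Lambda n\big(\delta\Gamma(a)+\Gamma(a^2)\big). \tag{14}$$

**Proof.** Lemma 6 with $\mathcal G=\sigma(x_i)$ gives
$$E|A_i^0B_{it}^0|\le\Gamma(a)\quad(i=t+1),\qquad E|A_i^0B_{it}^0|\le\Gamma(a^2)\quad(i\ge t+2). \tag{15}$$
This proves the bound on $\theta(u)$.

By stationarity, $E\langle u,\Xi\rangle=n^{-1}\sum_{t\in[n]}E[\varepsilon_tA_t]$. Let $W_t=\{t+1,\dots,t+w\}\cap[n]$. On $\Omega$, (10) reads
$$A_t=A_t^{W_t}-\frac1n\sum_{i\in W_t}A_iB_{it}^{W_t}.$$
For each of the $w$ lags $i-t$, first replace $A_iB_{it}^{W_t}$ by $A_iB_{it}$, using Lemma 7 with $U=W_t\cup\{t\}$ and (11). Then replace it by $A_i^0B^0_{it}$, using Lemma 8. This yields
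$$\frac1n\sum_tE\Big|A_t-A_t^{W_t}+\frac1n\sum_{i\in W_t}A_i^0B_{it}^0\Big|\lesssim\frac{w\delta\Gamma(a)}n+m^{-9}. \tag{16}$$
The last term accounts for $\Omega^c$, where the integrand is $O(m)$.

To estimate $E[\varepsilon_tA_t^{W_t}]$, condition on $\mathcal F_t$ and on $(\eta_l)_{l>t+w+1}$. Then $\varepsilon_t$ is a centered function of $(\eta_{t+1},v_t)$, while $A_t^{W_t}$ is a function of
$$\zeta'=\frac{x_{t+w+1}-a^{w+1}x_t}{\sqrt{1-a^{2w+2}}}.$$
The vectors $\eta_{t+1}$ and $\zeta'$ are $b$-correlated with $b\le a^w$, and $v_t$ is independent of them. By Lemma 3(i),
$$|E[\varepsilon_tA_t^{W_t}]|\le4Ma^w\mu^{-1/2}\lesssim m^{-14}.$$

It remains to evaluate $-n^{-2}\sum_t\sum_{i\in W_t}E[\varepsilon_tA_i^0B^0_{it}]$. The terms with $i=t+1$ total $-(n-1)n^{-2}\theta(u)$. By (15), the others total $O(w\Gamma(a^2)/n)$. Finally, $w\lesssim\Lambda$ and $m^{-9}\le\delta\Gamma(a)/n$. □

### 3.4. Proofs of the Main Results

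**Proof of Theorem 1.** Take $\psi$ as in Lemma 2. Condition (8) holds when $n\lambda\ge64C_*^2\Lambda^2$. The $\varepsilon_t\psi_t$ are martingale differences, so
$$V:=E\|R\xi-E[R\xi]\|^2\le4E\|\xi\|^2\lesssim\lambda^{-s}/n .$$
The vector $R_\ell\xi_\ell$ is $\mathcal F_{\ell n+1}$-measurable. For $\ell'>\ell$, the conditional mean of $R_{\ell'}\xi_{\ell'}$ given $\mathcal F_{(\ell'-1)n+1}$ is a function of $x_{(\ell'-1)n+1}$. By Lemma 3(i), or by Cauchy–Schwarz for adjacent blocks, the covariance of these two vectors is at most $a^{(\ell'-\ell-1)n}V$. Therefore
$$E\|\Xi-E\Xi\|^2\lesssim V/k\lesssim\lambda^{-s}/m .$$

Proposition 1 gives $\|E\Xi\|\lesssim\Lambda^c\lambda^{-\gamma}/n$. If there is no feedback, each $\varepsilon_t$ is centered given all the inputs, so $E\Xi=0$.

By Lemma 5, $P(\bar\Omega^c)\lesssim m^{-9}$, and we always have $\|\bar g-f^*\|_\rho\le M\lambda^{-1/2}+M\le2M\sqrt m$. Lemmas 1 and 2 now give (3). □

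**Proof of Corollary 1.** The hypothesis says that $n\ge\Lambda^c\lambda^{-\kappa}$. For $c$ large, this implies $n\lambda\ge C\Lambda^2$ and makes every term of (3) $O(\lambda^r)$. Without feedback, $n\ge\Lambda^c\lambda^{-1}$ suffices. □

**Proof of Theorem 2.** The example couples the noise at a moderately extreme input to the leverage of the next, more extreme, input. We identify an interval with the set of $x\in X$ whose first coordinate lies in it. The index $j$ runs over integers $j\ge j_0$, where $j_0$ is a large constant fixed in Step 3.

*Step 1. The sets.* Put
$$a_1=\frac{2a}{1+a^2}<1,\qquad a_2=\frac{(1-aa_1)^2}{1-a^2}=\frac{1-a^2}{(1+a^2)^2}.$$
Then $1-a_1^2/2-a_2=\nu(a)$.

Let $I_l=(\sqrt{2l},\sqrt{2l+2})$, $\mathcal B_j=I_{2j}$ and $\mathcal C_j=-I_j$. Cut $I_{2\lfloor a_1^2j\rfloor+1}$ into $J=\lceil a_1^{-2}\rceil$ open intervals of equal length, and let $\mathcal A_j$ be the one numbered $j\bmod J$. At most $J$ consecutive integers share a value of $\lfloor a_1^2j\rfloor$, so all the sets $\mathcal A_j,\mathcal B_j,\mathcal C_j$ are disjoint.

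These intervals have length $\asymp j^{-1/2}$. The points of $\mathcal A_j$ and $\mathcal B_j$ are $2a_1\sqrt j+O(j^{-1/2})$ and $2\sqrt j+O(j^{-1/2})$, respectively. The Gaussian densities therefore give
$$q_j:=P_X(\mathcal B_j)\asymp j^{-1/2}e^{-2j},\qquad q_j':=P_X(\mathcal A_j)\asymp j^{-1/2}e^{-2a_1^2j},$$
$$P(x_1\in\mathcal B_j\mid x_0=x)\asymp j^{-1/2}e^{-2a_2j}\quad\text{uniformly in }x\in\mathcal A_j. \tag{17}$$
Consequently
$$\frac{P(x_0\in\mathcal A_j,\ x_1\in\mathcal B_j)}{q_j\sqrt{q_j'}}\asymp j^{-1/4}e^{2\nu(a)j}. \tag{18}$$
Set $\mu_j=e^{-2j/(1-s)}$, and let $N_j$ be the largest power of two not exceeding $q_j/\mu_j$. For $j_0$ large, $q_j\le q_j'$ and $1\le N_j\asymp j^{-1/2}\mu_j^{-s}$.

*Step 2. The features.* Write $N=N_j$. We define a map $\sigma:\mathcal A_j\cup\mathcal B_j\to\mathbb R^N$, a unit vector $u_j$, and a function $\Phi_j$ that is $\pm1$ on $\mathcal A_j\times\mathcal B_j$ and zero elsewhere.

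- If $d<\infty$, let $H$ be an $N\times N$ Hadamard matrix. Cut each of $\mathcal A_j$ and $\mathcal B_j$ into $N$ intervals of equal probability. On the $l$th piece of $\mathcal A_j$, let $\sigma$ be the $l$th column of $H$. On the $i$th piece of $\mathcal B_j$, let $\sigma$ be $\sqrt N$ times the $i$th basis vector. On the product of these two pieces let $\Phi_j=H_{il}$, and take $u_j=N^{-1/2}(1,\dots,1)$. Then on $\mathcal A_j\times\mathcal B_j$,
$$\Phi_j(x,x')\langle\sigma(x),\sigma(x')\rangle\langle\sigma(x'),u_j\rangle=\sqrt N.$$
- If $d=\infty$, let $\sigma(x)=(1,\operatorname{sgn}x^{(2)},\dots,\operatorname{sgn}x^{(N)})$. Take $\Phi_j=1$ on $\mathcal A_j\times\mathcal B_j$ and $u_j=(1,0,\dots,0)$. Given the first coordinates of $(x_0,x_1)\in\mathcal A_j\times\mathcal B_j$, the same product has mean $1+(N-1)\frac2\pi\arcsin a\gtrsim N$.

In both cases $|\sigma|^2\le N$, and $\sigma\sigma^\top$ has conditional mean $I$ on each of $\mathcal A_j$ and $\mathcal B_j$. Define
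$$e_j=\sigma\cdot\Big(\frac{\mathbf 1_{\mathcal A_j}}{\sqrt{2q_j'}}+\frac{\mathbf 1_{\mathcal B_j}}{\sqrt{2q_j}}\Big).$$
Then $|e_j|^2\le1/(2\mu_j)$. Using (18), we obtain
$$E[e_je_j^\top]=I,\qquad |e_j|^2\le\mu_j^{-1}, \tag{19}$$
$$E\big[\Phi_j(x_0,x_1)\langle e_j(x_0),e_j(x_1)\rangle\langle e_j(x_1),u_j\rangle\big]\gtrsim j^{-1}\mu_j^{-\gamma}. \tag{20}$$

The discontinuities of $e_j$ lie on finitely many coordinate hyperplanes. Multiply $e_j$ by a continuous $[0,1]$-valued cutoff vanishing near them, and then by the inverse square root of the resulting Gram matrix. As the cutoff tends to $1$ almost everywhere, this matrix tends to $I$. By dominated convergence we get a *continuous* $e_j$ that vanishes outside $\mathcal A_j\cup\mathcal B_j$ and satisfies (19) and (20). We use this version from now on.

*Step 3. The problem.* Let $\varphi_j$ be the tent function of height $1$ on $\mathcal C_j$. Then $\mu_j':=\|\varphi_j\|_\rho^2\asymp P_X(\mathcal C_j)\asymp j^{-1/2}e^{-j}$. Define
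$$K(x,x')=\sum_j\mu_j\langle e_j(x),e_j(x')\rangle+\sum_j\varphi_j(x)\varphi_j(x'),$$
$$f^*=\sum_jb_j\varphi_j,\qquad b_j=j^{-1}(\mu'_j)^{r-1/2}.$$
The sums are locally finite and the terms live on disjoint sets, so $K$ is continuous and $K(x,x)\le1$. The coordinates of the $\sqrt{\mu_j}\,e_j$, together with the $\varphi_j$, form an orthonormal basis of $H_K$.

The nonzero eigenvalues of $L_K$ are the $\mu_j$, with multiplicity $N_j$, and the $\mu_j'$. Summing geometric series gives
$$\mathcal N(\lambda)\le\sum_jN_j\min\{1,\mu_j/\lambda\}+\sum_j(\mu_j'/\lambda)^s\lesssim(j_0^{-1/2}+e^{-sj_0})\lambda^{-s}.$$
Also, $f^*=L_K^rh_\rho$ with $\|h_\rho\|_\rho^2=\sum_jj^{-2}$, and $|f^*|\le1/j_0$. Fix $j_0$ so large that Assumptions 1 and 2 hold, $|f^*|\le M/2$, and $N_j\le C_0\mu_j^{-s}$.

Let $\Phi=\sum_j\Phi_j$ and $\bar\Phi(x)=E[\Phi(x_0,x_1)\mid x_0=x]$. Put
$$\omega(x,x')=\tfrac14\big(\Phi(x,x')-\bar\Phi(x)\big)\in[-\tfrac12,\tfrac12].$$
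Define $y_t=f^*(x_t)+\varepsilon_t$, where $\varepsilon_t=M/2$ if $v_t\le(1+\omega(x_t,x_{t+1}))/2$ and $\varepsilon_t=-M/2$ otherwise.

Since $E[\omega(x_t,x_{t+1})\mid\mathcal F_t]=0$, property 1 holds. Given the whole input sequence, the $\varepsilon_t$ are independent, with means $M\omega(x_t,x_{t+1})/2$ and variances at least $3M^2/16$.

Let $\mathcal E=E\|\bar f_{D,\lambda}-f^*\|_\rho$. Because the sets are disjoint, the least-squares problem splits into one problem for each $e_j$ and one for each $\varphi_j$.

*Step 4. The first term.* We claim that
$$\mathcal E\gtrsim\Lambda^{-1}\lambda_n^r. \tag{21}$$
For every $j$, projection onto $\varphi_j$ gives
$$\mathcal E\ge\sqrt{\mu_j'}\,\big|b_j-E\langle\bar f_{D,\lambda},\varphi_j\rangle_K\big|.$$

First take the least $j\ge j_0$ with $P_X(\mathcal C_j)\le\lambda_n/2$. Then $\mu_j'\asymp\lambda_n$, $j\lesssim\Lambda$ and $b_j\gtrsim\lambda_n^{r-1/4}$. Put $Y=n^{-1}\sum_{t\in[n]}\varphi_j(x_t)^2$. Since $\omega(x,\cdot)=0$ for $x\in\mathcal C_j$,
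$$b_j-E\langle\bar g,\varphi_j\rangle_K=b_j\,E\frac{\lambda}{Y+\lambda}\ge\frac{b_j}2 .$$
The inequality follows from Jensen's inequality if $\lambda\ge1/n$, and from $P(Y=0)\ge1/2$ if $\lambda<1/n$. By Lemma 1, passing from $\bar g$ to $\bar f_{D,\lambda}$ changes the coefficient by at most $C\lambda^r\le C\lambda^{1/4}\lambda_n^{r-1/4}$. This is at most $b_j/4$ when $\lambda$ is at most a small constant $\lambda_0$, and then (21) follows.

If $\lambda>\lambda_0$, equation (6) gives $E|\langle\bar f_{D,\lambda},\varphi_j\rangle_K|\lesssim\lambda_0^{-3/2}P_X(\mathcal C_j)$ for every $j$. Since $b_j\ge j^{-1}\sqrt{\mu_j'}$, this is at most $b_j/2$ for one fixed large $j$. Hence $\mathcal E\gtrsim1$, and (21) holds again.

*Step 5. Choice of scale.* Let $c_1$ and then $m_0$ be large constants, to be chosen below. Since $\gamma<1$, each of the three terms in (4) is at most $1$. So (21) already proves (4) if $m<m_0$ or $\lambda_n>\Lambda^{-2c_1}$. Assume that neither holds.

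Let $\mu=\mu_j$ be the smallest member of the sequence $(\mu_j)$ that is at least $\Lambda^{c_1}\lambda_n$. Then
$$\mu\asymp\Lambda^{c_1}\lambda_n\le\Lambda^{-c_1},\qquad j\lesssim\Lambda,\qquad \delta\le C_*\Lambda^{1-c_1/2}\le1/8. \tag{22}$$
Put $\varrho^2=\mu/(\mu+\lambda)\in[1/2,1]$ and $\psi=\varrho e_j$. Conditions (7) hold, with $\Sigma=\varrho^2I$. On $\Omega$, the coefficient vector of $e_j$ in $g_{D_1,\lambda}$ is
$$\Big(\frac1n\sum_te_j(x_t)e_j(x_t)^\top+\frac\lambda\mu I\Big)^{-1}\frac1n\sum_t\varepsilon_te_j(x_t)=\varrho R\xi .$$
The coordinates of $e_j$ are orthonormal in $L^2(P_X)$ and orthogonal to $f^*$. Thus $\|\bar g-f^*\|_\rho\ge\varrho\|\Xi\|$ on $\bar\Omega$. We always have $\|\Xi\|\lesssim\sqrt m$, so Lemmas 1 and 5 and (21) give
$$E\|\Xi\|\lesssim\mathcal E+\lambda^r+m^{-8}\lesssim\Lambda\mathcal E. \tag{23}$$

*Step 6. The second term.* Given the inputs, $\Xi=\sum_{t\le m}\varepsilon_tz_t$, where $z_t=m^{-1}R_\ell\psi_t$ for $t$ in block $\ell$. Let $V=\sum_t\|z_t\|^2$. Let $Z$ be the difference between $\Xi$ and a conditionally independent copy.

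Conditionally on the inputs, $E\|Z\|^2\ge\frac38M^2V$ and $E\|Z\|^4\le3M^4V^2$. By Hölder's inequality, still conditionally,
$$2E\|\Xi\|\ge E\|Z\|\ge\frac{(E\|Z\|^2)^{3/2}}{(E\|Z\|^4)^{1/2}}\gtrsim\sqrt V .$$
On $\bar\Omega$ we have $\|R_\ell\psi_t\|\ge\|\psi_t\|/2$ and $\hat\Sigma_\ell\succeq\frac38I$, so $V\gtrsim N_j/m$. Taking expectations over the inputs,
$$E\|\Xi\|\gtrsim\Lambda^{-1/4}\mu^{-s/2}m^{-1/2}. \tag{24}$$

*Step 7. The third term.* By construction,
$$\theta(u_j)=\frac M8E\big[(\Phi(x_0,x_1)-\bar\Phi(x_0))\langle\psi_0,\psi_1\rangle\langle\psi_1,u_j\rangle\big].$$
The integrand vanishes unless $x_0\in\mathcal A_j$. There $\Phi=\Phi_j$, and $|\bar\Phi|\lesssim\mu^{(1-s)a_2}$ by (17). Bound the $\Phi$ part below by (20) and the $\bar\Phi$ part above by (15). Proposition 1 then gives
$$n\,|E\langle u_j,\Xi\rangle|\ge\mu^{-\gamma}\Big[c\Lambda^{-1}-C\Lambda^{c_2}\big(\mu^{(1-s)a_2}+\delta+\mu^{\gamma(a)-\gamma(a^2)}\big)\Big],$$
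where $c,C,c_2$ do not depend on $c_1$. Both powers of $\mu$ in the bracket are positive. By (22), we can choose $c_1$ and $m_0$ so that the bracket is at least $c\Lambda^{-1}/2$. Hence
$$E\|\Xi\|\gtrsim\Lambda^{-1}\mu^{-\gamma}/n. \tag{25}$$

Estimates (21)–(25) prove (4). For the problem with no feedback, take $\omega=0$ and omit Step 7. □

**Proof of Corollary 2.** For every $\lambda$ we have $\lambda_n^r\ge n^{-r}$, and also
$$\lambda_n^r+\lambda_n^{-s/2}m^{-1/2}\ge m^{-r/(2r+s)},\qquad \lambda_n^r+\lambda_n^{-\gamma}/n\ge n^{-r/(r+\gamma)}.$$
So Theorem 2 gives the lower bound in (5). Substituting $n\le m^{1-\beta}$ gives the statement for $\beta>\beta^*$.

For the upper bound, take $\lambda=\max\{m^{-1/(2r+s)},C\Lambda^2n^{-1/\kappa}\}$ and any admissible $h$. If $\lambda\le1$, Theorem 1 bounds the error by $O(\Lambda^c\lambda^r)$. Otherwise $n\lesssim\Lambda^{2\kappa}$, and it suffices to take $\lambda=1$, for which Lemma 1 gives an error $O(1)$. Without feedback, the same argument applies with $\kappa=1$. □

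## 4. The Experimental Setup of [1]

The experiments in [1] use $r=1$, $s=1/2$ and scalar Gaussian AR(1) inputs. These inputs take the form in Definition 1 after rescaling. The table lists the exponent of $m$ in the permitted number of machines. Its entries are computed from (2) and Corollaries 1 and 2, not from simulations.

| | $a=0.3$ | $a=0.6$ | $a=0.9$ |
|---|---|---|---|
| Sufficient exponent (2) | 0.100 | 0.100 | 0.100 |
| Critical exponent, no feedback | 0.600 | 0.600 | 0.600 |
| Critical exponent, feedback, $d<\infty$ | 0.483 | 0.447 | 0.410 |
| Critical exponent, feedback, $d=\infty$ | 0.383 | 0.347 | 0.310 |

The simulated noise in [1] is independent of the inputs. For bounded noise of that kind, under Assumptions 1 and 2, the second row confirms that $a$ does not affect the exponents. It also shows that the critical number of machines has exponent $0.6$ rather than $0.1$. Once the noise may be correlated with the next input, as the theory in [1] allows, the three values of $a$ give three different critical exponents. These statements are asymptotic and do not predict the error at a particular sample size.

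## 5. Conclusions

For Gaussian AR(1) inputs with one-step feedback and bounded outputs, we determined the worst-case error of block-averaged robust kernel regression with admissible tuning, up to logarithms. The bias that survives averaging comes from adjacent observations, and its exponent is set by Gaussian hypercontractivity. Geometric mixing alone therefore does not determine the critical number of machines.

The lower bound concerns plain averaging with admissible $h$, and its kernel is constructed for the purpose. We have not determined the exponent for smaller $h$, the exponent under feedback for the Gaussian kernel, or the exact logarithmic factors.
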